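# Noise Tolerance of the Reconstruction of Random Binary Signals from Low Frequency Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a random binary signal from noisy measurements by box-constrained least squares and rounding. For every matrix in general position we prove that, outside an explicit event, the error has exactly the law of the error of a decoder that is told a random half of the bits. We then treat low frequency measurements that retain a fraction $\rho>1/2$ of the spectrum. Under white noise of level $s$, exact recovery of $N$ bits breaks down at $s=N^{-\gamma}$, and above this level the fraction of wrong bits is $s^{1/\gamma+o(1)}$. The exponent $\gamma$ is determined by an explicit integral. Under the worst noise of comparable energy the fraction is $s^{2/(1+2\gamma)+o(1)}$.

## I. Introduction

This paper is about the effect of noise on the convex reconstruction of binary signals. Mao [1] proved that a periodic binary signal $u_0$ with at most $2d$ jumps is the only signal with values in $[0,1]$ that has its Fourier coefficients of order $|k|\le d$. A random signal is therefore recovered from slightly more than half of its spectrum. For noisy data $b=Au_0+e$ he proposed to solve

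$$(P):\quad \min_u\|Au-b\|\quad\text{s.t.}\quad 0\le u\le1$$

and to round the result.

His Theorem III.1 says that the rounded solution is correct when $\|e\|$ is below some positive constant $h$. His experiments chart the number of wrong bits against the noise level and the number of measurements. We ask how small $h$ is for a typical signal, and what law governs that chart.

### A. Main results

Let $A$ measure the frequencies $|k|\le d$ of a signal of length $N$, where $2d/N\to\rho\in(1/2,1)$. Define $\gamma>0$ by

$$\rho=\frac12+\frac1\pi\int_0^\infty\frac{\tanh(y/2\gamma)}{\cosh y}\,dy. \tag{1}$$

For a uniformly random binary signal we prove the following.

- The box constraint has the same effect as revealing a random half of the bits. This is a finite-$N$ identity, valid for every matrix in general position and every noise with a density (Theorem II.1).
- Under white noise of level $s$, the threshold for exact recovery is $s=N^{-\gamma}$. Above it the fraction of wrong bits is $s^{1/\gamma+o(1)}$ (Theorem II.7).
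- The best constant $h$ is $N^{-\gamma+o(1)}$. Above that level, the worst noise of norm $s\sqrt N$ corrupts a fraction $s^{2/(1+2\gamma)+o(1)}$ of the bits. This result extends to signals with any density of jumps below $\rho$ (Theorem II.8).

### B. Related works

Without noise, the threshold $1/2$ follows from the counting of orthants [2], [3], [1]. With noise, the precise results known to us concern Gaussian matrices. Thrampoulidis et al. [4] computed the limiting bit error rate of $(P)$, which decays exponentially in the signal-to-noise ratio. Hu and Lu [5] obtained a Poisson limit for the number of errors, with a recovery threshold at noise level of order $(\log N)^{-1/2}$. Robust recovery bounds are given in [6]. Theorem II.1 yields a non-asymptotic formula in the Gaussian case. Theorem II.7 shows that low frequency measurements behave very differently under noise, although their noiseless threshold is the same.

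Stability estimates for super-resolution, such as [7], [8], assume a deterministic bound on the clustering of the sources. The exponential ill-conditioning of contiguous Fourier submatrices is studied in [9], [10], the latter by logarithmic potentials. Square Vandermonde matrices with random nodes are studied in [11]. These works do not give the error law of $(P)$. Nonconvex inversion of band-limited binary data is considered in [12], and Mazo [13] proved that on the line the minimum distance between low-pass filtered binary sequences is positive at every bandwidth.

Several ideas in our proofs come from elsewhere. The bijection behind Theorem II.1 is a box-constrained form of a correspondence known in linear complementarity [14]. Its counting version appears in the study of projections onto the chambers of hyperplane arrangements [15], [16]. We have not seen it used to find the law of a decoding error. The polynomial that vanishes at the jumps is from [1]. We also use Littlewood's subordination argument [17], the half-strip maps of potential theory [18], and Ingham's multiplier [19].

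### C. Notations and conventions

Signals are defined on $\mathbb Z_N$ with $N$ even. On the circle $\mathbb R/N\mathbb Z$, $|y|$ is the distance from $y$ to $0$. Unmarked norms are Euclidean.

Let $\mathcal T_d$ be the space of real $N$-periodic trigonometric polynomials of degree at most $d<N/2$. The *low-pass matrix* $A$ has $m=2d+1$ rows, which form an orthonormal basis of $\mathcal T_d$ on the grid. Thus $\Pi=A^\top A$ is the ideal low-pass filter. This differs from the convention of [1] by a factor $\sqrt N$.

A matrix with $m$ rows is *in general position* if any $\min(m,N)$ of its columns are independent. The low-pass matrix is in general position, because a nonzero $f\in\mathcal T_d$ has at most $2d$ zeros. We write $A_F$ for the columns indexed by $F$, and $A_F^+$ for the pseudoinverse.

A *jump* of a binary signal $u$ is a half-integer $j$ with $u(j-\frac12)\ne u(j+\frac12)$. The number of wrong bits after rounding a solution of $(P)$ is $M$.

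Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. We write $X=s^{\alpha+o(1)}$ if $\log X/\log s\to\alpha$ in probability. Constants $C,c>0$ may depend on the fixed parameters but not on $N$ or $s$.

### D. Contents

Section II states the results, Section III evaluates the exponent, and Section IV concludes. The proofs are in the Appendix.

## II. Theory

### A. General theory of noisy reconstruction

In this subsection $A$ is any $m\times N$ matrix in general position. In terms of $v=u-u_0$ and $\varepsilon=1-2u_0$, problem $(P)$ minimizes $\|Av-e\|$ subject to $0\le\varepsilon_xv_x\le1$ for all $x$.

We compare it with a problem that has no sign constraints. For a set $F$ with $|F|<m$, let $v^F$ be the unique solution of

$$(P_F):\quad\min_v\|Av-e\|\quad\text{s.t.}\quad v=0\text{ off }F,\quad \|v\|_\infty\le1.$$

This is the error of a decoder that knows the bits outside $F$.

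**Theorem II.1.** *Let $e$ have a density, and let $u_0$ be uniform on $\{0,1\}^N$ and independent of $e$. There is a coupling with a uniformly random subset $F$ of the coordinates, also independent of $e$, with the following property. Almost surely on the event $|F|<m$, problem $(P)$ has a unique solution $\tilde u$, and $\tilde u-u_0=v^F$.*

The exceptional event $|F|\ge m$ is empty if $m>N$. For $m\ge N/2$ its probability is at most $\exp(-2(m-N/2)^2/N)$.

By convexity, $\|v^F\|_\infty<1/2$ if and only if $\|A_F^+e\|_\infty<1/2$. This gives a noisy counterpart of the orthant count.

**Corollary II.2.** *The probability $p$ that $(P)$ has a unique solution which rounds to $u_0$ satisfies*

$$0\le p-2^{-N}\sum_{|F|<m}\Pr\big(\|A_F^+e\|_\infty<\tfrac12\big)\le2^{-N}\sum_{k\ge m}\binom Nk .$$

*If $A$ has independent standard Gaussian entries and $e\sim\mathcal N(0,s^2I)$ is independent of $A$, a summand with $|F|=k$ equals $\mathbb E\big[\operatorname{erf}\big(\chi_{m-k+1}/(2\sqrt2\,s)\big)^k\big]$. Here $\chi_j$ is a chi variable with $j$ degrees of freedom.*

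### B. Low frequency measurements and random sets

From now on $A$ is the low-pass matrix and $2d/N\to\rho$. Fix $q$ with $0<q<\rho<1$, and put

$$\Lambda_q(\theta)=\log(1-q+qe^\theta).$$

Let $T$ have density $1/(\pi\cosh y)$ on $\mathbb R$. As $\gamma$ increases from $0$ to $\infty$, the quantity $\mathbb E\Lambda_q'(|T|/\gamma)$ decreases strictly from $1$ to $q$. We define $\gamma=\gamma(q,\rho)$ by

$$\mathbb E\,\Lambda_q'(|T|/\gamma)=\rho. \tag{2}$$

For $q=1/2$ this is (1).

We first construct perturbations that the measurements can hardly see. Let $\ell(y)=\operatorname{arcosh}(1/|y|)$. For an integer $L<N/2$ and a set of integers $X\subset(-L,L)$ containing $0$, define

$$S(X)=\sum_{x\in X\setminus\{0\}}\ell(x/L)-\frac{2\pi d}{N}L.$$

**Lemma II.3.** *There is a vector $\psi$ with support $X$, with signs alternating along $X$, and with $\|\psi\|_\infty=1$, such that*

$$|\langle\psi,f\rangle|\le\frac{e^{-S(X)}}{2\pi}\int_0^{2\pi}|f(L/\cos\theta)|\,d\theta\qquad(f\in\mathcal T_d).$$

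*If $k$ such vectors, each with $S\ge t$, are translated to distinct centers and added with arbitrary signs, their sum $v$ satisfies $\|Av\|\le\sqrt k\,e^{-t}$.*

**Lemma II.4.** *Let $\lambda>1/\gamma$, $t\to\infty$ and $t=O(\log N)$. There is $L=O(t)$ with the following property for large $N$. If $X$ consists of $0$ and of each other integer in $(-L,L)$ independently with probability $q$, then $\Pr(S(X)\ge t)\ge e^{-\lambda t}$.*

The converse must exclude every other kind of invisible perturbation, including those spread over many intervals. The next inequality does this. The profile $\ell(y/L)$ of a single interval gives equality in its limiting form on the line. Let

$$U(y)=\log|1-re^{2\pi iy/N}|,\qquad r=1-1/N.$$

**Lemma II.5.** *Let $\nu$ be a probability measure on $\mathbb R/N\mathbb Z$, and let $\bar G$ be a constant such that $G=U*\nu-U+\bar G\ge0$. Let $\Phi\in C^1[0,\infty)$ be convex and increasing, with $\Phi(0)=0$ and $\Phi'$ bounded. Then*

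$$\int\Phi(G)\le\mathbb E\,\Phi'(\bar G+|T|)\int G.$$

Given a set $J$ of half-integers, call $v$ *$J$-admissible* if $(1-2u)v\ge0$ for some binary signal $u$ whose jumps all lie in $J$. There are two examples of interest.

- The error of $(P)$ is admissible for the jump set of $u_0$.
- Every vector supported on $F$ is $(F+\frac12)$-admissible. To see this, give each site the sign of $v$ at the first point of $F$ at or after it, counting zero as positive.

**Theorem II.6.** *Let $0<\lambda<1/\gamma$ and let $N$ be large. There are weights $w_x=w_x(J)\ge0$ such that*

$$\sum_xw_x^2v_x^2\le\|Av\|^2\quad\text{for all $J$-admissible }v. \tag{3}$$

*If $J$ contains each half-integer independently with probability $q$, then for all $x$ and all $\eta>0$,*

$$\Pr(w_x<\eta)\le C\eta^\lambda+Ce^{-cN}. \tag{4}$$

### C. Reconstruction under white noise

Let $e\sim\mathcal N(0,s^2I_m)$. Equivalently, noise of standard deviation $s$ is added to each pixel before filtering. Theorem II.1 allows us to apply the preceding results to the random set $F$.

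**Theorem II.7.** *Let $u_0$ be uniform on $\{0,1\}^N$, let $1/2<\rho<1$, and let $\gamma$ be given by (1). Fix $\delta>0$ and let $s=s_N\to0$. The solution of $(P)$ is unique w.h.p., and:*

1. *if $s\le N^{-\gamma-\delta}$, then $M=0$ w.h.p.;*
2. *if $s\ge N^{-\gamma+\delta}$, then $M/N=s^{1/\gamma+o(1)}$.*

The level $s$ may tend to zero arbitrarily slowly. Hence the same power law holds if one first lets $N\to\infty$ and then $s\to0$. Removing any fixed fraction of the highest frequencies thus changes the decay of the error rate from exponential to polynomial.

### D. Reconstruction under worst-case noise

Here we allow structured signals. Let the jumps of $u_0$ be independent with probability $q$, conditioned on their number being even, and let $u_0(0)$ be an independent fair bit. The case $q=1/2$ is the uniform distribution, and small $q$ gives long bars.

Let $M^*$ be the largest value of $M$ over all $e$ with $\|e\|\le s\sqrt N$ and all solutions of $(P)$.

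**Theorem II.8.** *Let $0<q<\rho<1$ and let $\gamma$ be given by (2). Fix $\delta>0$ and let $s=s_N\to0$.*

1. *If $s\sqrt N\le N^{-\gamma-\delta}$, then $M^*=0$ w.h.p.*
2. *If $s\sqrt N\ge N^{-\gamma+\delta}$, then $M^*/N=s^{2/(1+2\gamma)+o(1)}$. The lower bound is attained by a noise vector for which $(P)$ has a unique solution.*

In particular, the largest $h$ for which the conclusion of [1, Theorem III.1] holds is $N^{-\gamma+o(1)}$ in our normalization.

### E. Discussions and generalizations

The exponent $\gamma(1/2,\rho)$ enters the two theorems for different reasons. Under worst-case noise, errors arise where the jumps of $u_0$ are unusually dense. Under white noise, they arise where the set $F$ is unusually dense. Both sets are essentially Bernoulli with parameter $1/2$.

Both theorems remain true for $DA$ in place of $A$, if $D$ and $D^{-1}$ have bounded norms. General position is preserved, and every other estimate changes by a constant factor. This covers a Gaussian blur of fixed width truncated at the cutoff frequency.

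## III. Values of the Exponent

For $q=1/2$, the integral (1) is elementary at several values of $\gamma$. The table omits the $o(1)$ in the exponents.

| $\rho$ | Recovery threshold for white noise | Error rate, white noise | Error rate, worst noise |
|---|---|---|---|
| $\frac12+\frac{\log2}{\pi}\approx0.721$ | $N^{-1}$ | $s$ | $s^{2/3}$ |
| $\frac12+\frac1\pi\approx0.818$ | $N^{-1/2}$ | $s^2$ | $s$ |
| $\frac12+\frac{\sqrt2\log(1+\sqrt2)}{\pi}\approx0.897$ | $N^{-1/4}$ | $s^4$ | $s^{4/3}$ |

Dominated convergence in (1) gives the behavior at the two ends:

$$\gamma\sim\frac{\mathcal G}{\pi(\rho-1/2)}\quad(\rho\downarrow\tfrac12),\qquad\gamma\sim\frac{\pi(1-\rho)}{2\log2}\quad(\rho\uparrow1),$$

where $\mathcal G$ is Catalan's constant.

## IV. Conclusion

For a uniformly random binary signal, the box constraint acts like knowledge of half of the bits. With low frequency measurements, this leads to power laws for the recovery threshold and for the error rate, all governed by one explicit exponent.

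We have not determined the subpolynomial factors. The white noise law for $q\ne1/2$ also remains open, because Theorem II.1 needs the uniform distribution. So does the corresponding question for two-dimensional images.

## Appendix: Proofs

### Proof of Theorem II.1

For $|F|<m$ put $g^F=A^\top(e-Av^F)$. We first show that almost surely, for every such $F$,

$$v^F_x\notin\{0,\pm\tfrac12\}\quad(x\in F),\qquad g^F_x\ne0\quad(x\notin F).$$

Fix $F$, the subset $F_0\subset F$ on which $|v^F_x|<1$, and the values $\pm1$ on $F\setminus F_0$. There are finitely many such choices. For each of them $v^F|_{F_0}=A_{F_0}^+(e-e_0)$ with a fixed vector $e_0$, so each coordinate is a nonconstant affine function of $e$.

For $x\notin F$, the number $g^F_x$ is the inner product of $e-e_0$ with the component of column $x$ orthogonal to the range of $A_{F_0}$. This component is nonzero by general position. Since $e$ has a density, the assertion follows.

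Now define $\varepsilon^F_x=\operatorname{sign}v^F_x$ for $x\in F$ and $\varepsilon^F_x=-\operatorname{sign}g^F_x$ for $x\notin F$. Let $u^F=(1-\varepsilon^F)/2$. Then $v^F$ is a feasible error for the signal $u^F$.

Let $v$ be any feasible error for $u^F$. Optimality in $(P_F)$ gives $g^F_x(v_x-v^F_x)\le0$ for $x\in F$. For $x\notin F$ we have $g^F_xv_x=-|g^F_x||v_x|$. Therefore

$$\|Av-e\|^2-\|Av^F-e\|^2\ge\|A(v-v^F)\|^2+2\sum_{x\notin F}|g^F_x||v_x|.$$

The right side vanishes only if $v$ is supported on $F$ and $Av=Av^F$, that is, only if $v=v^F$. So $v^F$ is the unique optimal error for $u^F$.

Since $F$ is the support of this error, the map $F\mapsto u^F$ is injective. Extend it to a bijection from all subsets to all binary signals, matching the remaining elements in lexicographic order. If $F$ is uniform and independent of $e$, then $u^F$ is uniform conditionally on $e$. Taking $u_0=u^F$ gives the coupling. ∎

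### Proof of Corollary II.2

Only the Gaussian formula remains to be shown. Let $W=A_F^\top A_F$ and let $z\sim\mathcal N(0,I_k)$ be independent of $W$. Then $A_F^+e$ has the law of $sW^{-1/2}z$. This law is rotation invariant, and the squared norm has the law of $s^2\|z\|^2(W^{-1})_{11}$.

The number $1/(W^{-1})_{11}$ is the squared distance of the first column of $A_F$ from the span of the others, so it has the law of $\chi^2_{m-k+1}$. Hence $A_F^+e$ has the law of $sz/\chi_{m-k+1}$ with independent factors, and the formula follows. ∎

### Proof of Lemma II.3

On the unit disc put

$$z(\zeta)=\frac{2L\zeta}{1+\zeta^2},\qquad W(\zeta)=L\,\frac{1-\zeta^2}{1+\zeta^2},\qquad a=\frac{2\pi d}N.$$

The functions $W\pm iz=L(1\pm i\zeta)/(1\mp i\zeta)$ have positive real part, so $\operatorname{Re}W\ge|\operatorname{Im}z|$. Thus, for $f\in\mathcal T_d$, the function $f(z(\zeta))e^{-aW(\zeta)}$ is bounded and analytic. At $\zeta=e^{i\theta}\ne\pm i$ its modulus is $|f(L/\cos\theta)|$.

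For $x\in X$ let $\zeta_x\in(-1,1)$ solve $z(\zeta_x)=x$. Then $\zeta_0=0$, and $|\zeta_x|=e^{-\ell(x/L)}$ for $x\neq0$. Define

$$\mathcal B(\zeta)=\prod_{x\in X}\frac{\zeta-\zeta_x}{1-\zeta_x\zeta},\qquad\tilde\psi_x=\frac{e^{-aW(\zeta_x)}}{\mathcal B'(\zeta_x)}.$$

The numbers $\tilde\psi_x$ are real and alternate in sign, and $|\tilde\psi_0|=e^{S(X)}$. Apply the residue theorem to $f(z)e^{-aW}/\mathcal B$ on circles of radius tending to one. Since $|\mathcal B|=1$ on the unit circle,

$$\Big|\sum_{x\in X}\tilde\psi_xf(x)\Big|\le\frac1{2\pi}\int_0^{2\pi}|f(L/\cos\theta)|\,d\theta.$$

The vector $\psi=\tilde\psi/\|\tilde\psi\|_\infty$ satisfies the first assertion.

By Parseval's identity, $\sum_{x\in\mathbb Z_N}|f(x+y)|^2=\|f\|^2$ for every real $y$. For distinct integer centers $x_1,\dots,x_k$ this gives $\sum_i|f(x_i+y)|\le\sqrt k\,\|f\|$. Hence $|\langle v,f\rangle|\le\sqrt k\,e^{-t}\|f\|$ for all $f\in\mathcal T_d$, which is the second assertion. ∎

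### Proof of Lemma II.4

Let

$$\Psi(\theta)=\int_{-1}^1\Lambda_q(\theta\ell(y))\,dy.$$

The set $\{\ell>y\}$ has length $2/\cosh y$, so $\Psi(\theta)=\pi\theta\,\mathbb E\Lambda_q'(\theta|T|)$. Fix $\theta=1/\gamma$. By (2), $\Psi(\theta)=\pi\rho\theta$. Since $\Psi$ is strictly convex and $\Psi(0)=0$, the number $\mu=\Psi'(\theta)-\pi\rho$ is positive.

Tilt the law of $X$ by the factor $e^{\theta S(X)}$. The function $\ell$ is monotone on each side of $0$ and square integrable, so the Riemann sums for $\Psi$ and $\Psi'$ converge as $L\to\infty$. Consequently:

- $\log\mathbb Ee^{\theta S}=L(\Psi(\theta)-\pi\rho\theta)+o(L)=o(L)$;
- under the tilted law, $S$ has mean $\mu L+o(L)$ and variance $O(L)$.

Chebyshev's inequality now gives, for each fixed $\kappa>0$,

$$\Pr(|S-\mu L|\le\kappa L)\ge e^{-\theta(\mu+\kappa)L-o(L)}.$$

Choose $\kappa<\mu$ with $\theta(\mu+\kappa)/(\mu-\kappa)<\lambda$, and take $L=\lceil t/(\mu-\kappa)\rceil$. ∎

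### Proof of Lemma II.5

Since $U$ has mean zero, $\bar G$ is the mean of $G$. Identify $y$ with $e^{2\pi iy/N}$ and define

$$\Theta(z)=\bar G+\int\log\frac{1-rz\bar\zeta}{1-rz}\,d\nu(\zeta),\qquad \Theta(0)=\bar G.$$

This function is analytic near the closed unit disc. Its real part equals $G$ on the circle.

For $\zeta=e^{i\varphi}$ with $0<\varphi<2\pi$, the map $w\mapsto(1-w\bar\zeta)/(1-w)$ sends the disc onto the half-plane of arguments $(-\varphi/2,\pi-\varphi/2)$. For $\zeta=1$ the map is constant. Averaging the midpoints of these intervals, with midpoint $0$ for $\zeta=1$, gives a real $\alpha$ such that $|\operatorname{Im}\Theta-\alpha|<\pi/2$ on the closed disc.

Extend $\Phi$ to an odd function. For $|y|<\pi/2$ put

$$H(x,y)=\mathbb E\,\Phi(x+T_y),\qquad T_y=\operatorname{arsinh}(\cos y\,\sinh T).$$

The variable $\sinh T$ is standard Cauchy, so $T_y$ has density $\pi^{-1}\operatorname{Re}\operatorname{sech}(t+iy)$ in the variable $t$. Thus $H$ is harmonic in the strip. Moreover, $H(0,y)=0$ and $H(x,\pm\pi/2)=\Phi(x)$ by continuity.

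On the half-strip $x\ge0$, the function $\Phi(x)-H(x,y)$ is bounded, subharmonic and zero on the boundary. By the maximum principle it is nonpositive. The mean value property for $H\circ(\Theta-i\alpha)$ then gives

$$\frac1N\int\Phi(G)\le H(\bar G,-\alpha).$$

Finally, $|T_y|\le|T|$. Hence for $0\le x\le\bar G$,

$$\partial_xH(x,y)=\mathbb E\,\Phi'(|x+T_y|)\le\mathbb E\,\Phi'(\bar G+|T|).$$

Integrating in $x$ from $0$ to $\bar G$ completes the proof. ∎

### Proof of Theorem II.6

Since $\lambda<1/\gamma$, continuity gives $q_1>q$, $c_0>0$ and $\rho_1<\rho$ such that

$$\mathbb E\,\Lambda_{q_1}'\big(\lambda(c_0+|T|)\big)\le\rho_1. \tag{5}$$

In particular $\rho_1>q_1$. For $\sigma\in[0,1]$ let

$$I(\sigma)=\sup_{\theta\ge0}\big(\theta\sigma-\Lambda_{q_1}(\theta)\big).$$

This function vanishes for $\sigma\le q_1$ and equals the binary relative entropy $D(\sigma\|q_1)$ for $\sigma\ge q_1$. It is nondecreasing, and $I(\sigma)\ge2(\sigma-q_1)_+^2$ by Pinsker's inequality.

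*Step 1: a cost with an exponential tail.* Cut $[-N/2,N/2]$ into blocks $Q$ at the points $\pm i^2$, $i=0,1,2,\dots$. Let $\sigma_J=|J\cap Q|/|Q|$ on $Q$, and put

$$Z(J)=\int I(\sigma_J).$$

For $\sigma\ge q_1$ we have $D(\sigma\|q)-D(\sigma\|q_1)\ge D(q_1\|q)>0$. Also, $\Pr(|J\cap Q|=k)\le e^{-|Q|D(k/|Q|\,\|\,q)}$. Therefore

$$\mathbb Ee^{Z(J)}\le\prod_Q\big(1+|Q|e^{-|Q|D(q_1\|q)}\big)\le C. \tag{6}$$

The last bound holds because, apart from the two end blocks, each block length occurs at most twice.

Put $c_1=2\big((\rho_1-q_1)c_0/(c_0+2)\big)^2$. In Steps 2–4 assume $Z:=Z(J)\le c_1N$. Fix a binary signal $u$ with jump set $J'\subset J$, and write $\sigma=\sigma_{J'}$. Then $\int I(\sigma)\le Z$, and

$$\|(\sigma-q_1)_+\|_{L^2}\le\sqrt{Z/2},\qquad|J'|\le q_1N+\sqrt{NZ/2}\le\rho_1N.$$

*Step 2: a distribution of additional zeros.* Let $d_1=\lceil\rho_1N/2\rceil$ and $n=d_1-|J'|/2\ge0$. We claim that there is a measure $\tau\ge0$ of mass $2n$ with

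$$U*(\sigma+\tau)(y)-U*(\sigma+\tau)(0)\le Z/\lambda\quad\text{for all }y. \tag{7}$$

For a probability measure $\nu$ let $G_\nu=U*\nu-U$. The maximum over $y$ of the left side of (7) is $\max_\nu\int G_\nu\,d(\sigma+\tau)$. This expression is affine and weak-* continuous in each of $\nu$ and $\tau$, and both range over compact convex sets. By the minimax theorem it suffices to bound its minimum over $\tau$ for each fixed $\nu$.

Put $G=G_\nu-\min G_\nu$, whose mean is $\bar G=-\min G_\nu$. The minimum over $\tau$ is

$$\int G_\nu\sigma+2n\min G_\nu=\int G\Big(\sigma-\frac{2d_1}N\Big)\le\int G(\sigma-\rho_1).$$

Suppose first that $\bar G\le c_0$. The definition of $I$, Lemma II.5 with $\Phi(x)=\Lambda_{q_1}(\lambda x)$, and (5) give

$$\lambda\int G\sigma\le\int I(\sigma)+\int\Lambda_{q_1}(\lambda G)\le Z+\lambda\rho_1\int G,$$

as required.

Suppose next that $\bar G>c_0$. Parseval's identity gives $\|U\|_{L^2}^2\le N\pi^2/12<N$, so $\|G\|_{L^2}\le(\bar G+2)\sqrt N$. By the choice of $c_1$,

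$$\int G(\sigma-\rho_1)\le(\bar G+2)\sqrt{NZ/2}-(\rho_1-q_1)\bar GN\le0.$$

This proves (7).

*Step 3: a trigonometric polynomial.* Choose quantiles $z_1,\dots,z_n$ of $\tau$, so that the distribution functions of $\tau$ and $2\sum_i\delta_{z_i}$ differ by at most $2$. Let

$$p(y)=\prod_{j\in J'}2\sin\frac{\pi(y-j)}N\ \prod_{i=1}^n\big|1-re^{2\pi \mathrm i(y-z_i)/N}\big|^2.$$

Since $|J'|$ is even, $p\in\mathcal T_{d_1}$. It changes sign exactly on $J'$.

Let $U_0(y)=\log|2\sin(\pi y/N)|$. The identity $|1-re^{i\theta}|^2=N^{-2}+4r\sin^2(\theta/2)$ gives

$$\tfrac12\log r\le U(y)-U_0(y)\le\frac1{32|y|^2},\qquad|U'(y)|\le\frac C{1+|y|},\qquad|U''(y)|\le\frac C{(1+|y|)^2}.$$

Put $\mu=\sum_{j\in J'}\delta_j+2\sum_i\delta_{z_i}$. Use the lower bound for $U-U_0$ at $y-j$, and the upper bound at the half-integers $j$. This yields

$$\log|p(y)/p(0)|\le U*\mu(y)-U*\mu(0)+C.$$

The measure $\mu-\sigma-\tau$ has total mass zero. Its distribution function $\Delta$ on $[-N/2,N/2]$ satisfies $|\Delta(x)|\le2\sqrt{|x|}+3$, because $J'$ and $\sigma$ have the same mass in every block. Integrating by parts, replacing $\mu$ by $\sigma+\tau$ changes the right side by at most

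$$\int|\Delta(x)|\,|U'(x-y)-U'(x)|\,dx.$$

On $|x|\le2|y|$, the bound on $U'$ gives a contribution of at most $C(1+|y|)^{1/2}\log(2+|y|)$. On $|x|>2|y|$, the bound on $U''$ gives at most

$$C|y|\int_{2|y|}^\infty(1+x)^{-3/2}\,dx\le C(1+|y|)^{1/2}.$$

Together with (7), this proves

$$|p(y)|\le|p(0)|\exp\big(Z/\lambda+C(1+|y|)^{2/3}\big). \tag{8}$$

*Step 4: localization.* Choose $a_j$ proportional to $j^{-4/3}$, with $\sum_{j\ge1}a_j=\pi(\rho-\rho_1)/3$. Put

$$\omega_0(y)=\prod_{j\ge1}\Big(\frac{\sin a_jy}{a_jy}\Big)^2,\qquad\omega(y)=\sum_{l\in\mathbb Z}\omega_0(y+lN).$$

Every factor is at most $1$, and those with $a_j|y|\ge2$ are at most $1/4$. Hence $0\le\omega(y)\le Ce^{-c|y|^{3/4}}$ and $\omega(0)\ge1$. By Poisson summation, $\omega$ is a trigonometric polynomial of degree at most $(\rho-\rho_1)N/3$.

For large $N$, the function $f=\pm e^{-Z/\lambda}\omega p/|p(0)|$ therefore belongs to $\mathcal T_d$. With the appropriate sign, (8) gives

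$$(1-2u)f\ge0\text{ on }\mathbb Z_N,\qquad|f(0)|\ge e^{-Z/\lambda},\qquad|f(y)|\le C(1+|y|)^{-2}.$$

*Step 5: the weights.* Let $Z_x=Z(J-x)$. Let $v$ be $J$-admissible, with associated signal $u$. Whenever $Z_x\le c_1N$, the construction centered at $x$ gives a function $f_x\in\mathcal T_d$. All terms of $\langle f_x,v\rangle$ are nonnegative, so

$$e^{-Z_x/\lambda}|v_x|\le\langle f_x,v\rangle=\langle f_x,\Pi v\rangle\le C\sum_y\frac{|\Pi v(y)|}{(1+|x-y|)^2}.$$

Young's convolution inequality proves (3) with $w_x=c\,e^{-Z_x/\lambda}\mathbf 1\{Z_x\le c_1N\}$. The tail bound (4) follows from (6) and Markov's inequality. ∎

### Proof of Theorem II.7

Use the coupling of Theorem II.1. Since $\rho>1/2$, we have $|F|<m$ w.h.p. On this event the solution is unique, and $M$ is the number of entries of $v=v^F$ of modulus greater than $1/2$.

*Upper bound.* Fix $0<\lambda<1/\gamma$ and $0<\kappa<1$, and put $\eta=s^{1-\kappa}$. Take the weights of Theorem II.6 for $J=F+\frac12$, and let $n_\eta=\#\{x:w_x<\eta\}$. Condition on $F$, with $|F|<m$.

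By (3) and the min-max principle, $A_F$ has at most $n_\eta$ singular values below $\eta$. Write the orthogonal projection onto the range of $A_F$ as $R=R_0+R_1$, where $R_0$ corresponds to these singular values. Then

$$\mathbb E\|R_0e\|^2\le s^2n_\eta.$$

The vector $z=A_F^+R_1e$, extended by zero, is centered Gaussian with covariance at most $s^{2\kappa}I$. Obtain $z'$ from $z$ by setting to zero the entries of modulus greater than $1/4$. Gaussian moments give, for every integer $k\ge1$,

$$\mathbb E\|z-z'\|^2\le C_kNs^{2k\kappa}.$$

The vector $z'$ is feasible for $(P_F)$, and $\|A\|\le1$. Hence

$$\|Av-Re\|\le\|Az'-Re\|\le\|z-z'\|+\|R_0e\|,$$

and $\|A(v-z')\|$ is at most twice the right side. At every wrong bit, $|v_x-z'_x|\ge1/4$. Applying (3) to $v-z'$, which is supported on $F$, we obtain

$$M\le n_\eta+128\,\eta^{-2}\big(\|z-z'\|^2+\|R_0e\|^2\big).$$

Take $k$ large, average over $e$ and $F$, and use (4). The result is

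$$\mathbb E[M;\,|F|<m]\le CN\big(s^{(1-\kappa)\lambda}+e^{-cN}\big).$$

The exponent $(1-\kappa)\lambda$ can be taken arbitrarily close to $1/\gamma$. Markov's inequality therefore proves part 1 and the upper bound in part 2.

*Lower bound.* Choose $\lambda>1/\gamma$ and $\kappa>0$ with $(\gamma-\delta)(1+\kappa)\lambda<1$. Let $t=(1+\kappa)\log(1/s)$, and take $L$ from Lemma II.4.

Consider the $\lfloor N/2L\rfloor$ disjoint windows $\{x:|x-2Li|<L\}$. Call a window *dense* if $F$ contains its center and the part of $F$ in the window, translated to the origin, has $S\ge t$. These events are independent and have probability at least $e^{-\lambda t}/2$. Since $Ne^{-\lambda t}/L\to\infty$, w.h.p. there are at least $Ne^{-\lambda t}/(5L)$ dense windows.

Condition on $F$, with $|F|<m$, and fix a dense window $Q$. Lemma II.3 gives a vector $\psi$ supported on $F\cap Q$ with $0<\|A\psi\|\le s^{1+\kappa}$. Choose $x_0$ with $|\psi_{x_0}|=1$.

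Let $v^Q(e)$ be the unique solution of $(P_F)$ with the bounds $|v_x|\le1$ removed for $x\in Q$. Its feasible set is invariant under adding multiples of $\psi$, so

$$v^Q(e+\alpha A\psi)=v^Q(e)+\alpha\psi.$$

Write $e=e^\perp+\alpha A\psi$ with $e^\perp\perp A\psi$. Then $\alpha\sim\mathcal N(0,s^2/\|A\psi\|^2)$ is independent of $e^\perp$, and consequently

$$\Pr\big(|v^Q_{x_0}|\le\tfrac12\big)\le\frac{\|A\psi\|}{s\sqrt{2\pi}}\le s^\kappa.$$

If $Q$ contains no wrong bit, the removed bounds are inactive at $v^F$. In that case $v^F=v^Q$ by convexity. Thus each dense window is free of errors with conditional probability at most $s^\kappa$.

By Markov's inequality, w.h.p. at least half of the dense windows contain an error. This gives

$$M\ge\frac{Ns^{(1+\kappa)\lambda}}{10L},\qquad L=O(\log(1/s)).$$

Letting $\kappa\downarrow0$ and $\lambda\downarrow1/\gamma$ finishes the proof. ∎

### Proof of Theorem II.8

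Let $J$ be the jump set. Before conditioning, $|J|$ is even with probability $(1+(1-2q)^N)/2\ge1/2$. So every event that holds w.h.p. for independent jumps also holds w.h.p. in our model.

*Upper bound.* Let $v$ be the error of any solution. Then $Av$ is the projection of $e$ onto a convex set containing $0$, so $\|Av\|\le\|e\|$. The vector $v$ is $J$-admissible, and $|v_x|\ge1/2$ at each wrong bit. By (3),

$$M^*\le\#\{x:w_x<\eta\}+4Ns^2/\eta^2\qquad(\eta>0).$$

For part 1, take $\eta=3N^{-\gamma-\delta}$ and $\lambda<1/\gamma$ with $\lambda(\gamma+\delta)>1$. The first term vanishes w.h.p. by (4), and the second is less than one.

For part 2, take $\eta=s^{2\gamma/(1+2\gamma)}$, so that

$$\eta^{1/\gamma}=s^2/\eta^2=s^{2/(1+2\gamma)}. \tag{9}$$

Then (4) and Markov's inequality, with $\lambda\uparrow1/\gamma$, give the upper bound.

*Lower bound.* Keep this $\eta$ and put $t=\log(1/\eta)$. The hypothesis gives $N\eta^{1/\gamma}\ge N^{2\delta/(1+2\gamma)}$. Take $\lambda>1/\gamma$ close to $1/\gamma$, and take $L$ from Lemma II.4. Then

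$$k=\lfloor N\eta^\lambda/(5L)\rfloor\to\infty.$$

Use the same windows as in the preceding proof. In each window, let $X$ consist of the center and of every other site at which $u_0$ differs from its neighbor on the side of the center. The signal $u_0$ alternates along $X$. For independent jumps, these sets are independent and have the distribution of Lemma II.4. Hence w.h.p. at least $k$ windows have $S(X)\ge t$.

Add the corresponding $k$ vectors of Lemma II.3, each with the sign that agrees with $1-2u_0$. Their sum $v$ satisfies $0\le u_0+v\le1$ and has at least $k$ entries of modulus one. Since $k\le N\eta^{1/\gamma}$, (9) gives

$$\|Av\|\le\sqrt k\,\eta\le s\sqrt N.$$

For the noise $e=Av$, the signal $u_0+v$ solves $(P)$ with zero residual and has at least $k$ wrong bits. Letting $\lambda\downarrow1/\gamma$ gives the lower bound.

It remains to prove uniqueness for this noise. If $u_0+v'$ is another solution, then $z=v'-v\in\ker A$. Outside the $k$ windows, $(1-2u_0)z\ge0$. So $(1-2u)z\ge0$ everywhere for a binary signal $u$ whose number of jumps is at most

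$$|J|+2Lk=(q+o(1))N\le2d\quad\text{w.h.p.}$$

The product of $\sin(\pi(y-j)/N)$ over the jumps $j$ of $u$ belongs to $\mathcal T_d$. Up to an overall sign, it has strictly the signs of $1-2u$ on the grid. It is also orthogonal to $z$, and therefore $z=0$. ∎
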